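# A short proof of the high breakdown point and high efficiency of MM-estimates for regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of Yohai's result on the MM-estimates of regression defined by two bounded rho-functions $\rho_1\le\rho_0$. (i) If the carriers are in general position, these estimates inherit an asymptotic breakdown point of 0.5 from the initial estimate. (ii) They inherit its weak continuity and strong consistency if the error density is symmetric, unimodal and strictly decreasing near its mode, and every hyperplane through the origin has carrier probability less than 0.5. (iii) If, in addition, $\rho_1$ is twice continuously differentiable and eventually constant and the carriers have second moments, they are asymptotically normal, however slowly the initial estimate converges. Part (i) follows from an averaging inequality, part (ii) from one passage to the limit in homogeneous coordinates, and part (iii) from integrating the derivative of the score with respect to the scale. No covering argument, uniform law of large numbers or tightness criterion for processes is used.

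*Key words and phrases:* MM-estimates, breakdown point, weak continuity, consistency, asymptotic normality.

*AMS subject classification:* Primary 62F35; Secondary 62J05.

## 1. Introduction

Let $z_i=(y_i,x_i)$, $1\le i\le n$, be independent copies of a vector $z=(y,x)\in\mathbb R\times\mathbb R^p$ which follows the linear model

$$y=\theta_0'x+u, \tag{1.1}$$

with $u$ and $x$ independent. We write $F_0$, $G_0$ and $H_0$ for the distributions of $u$, $x$ and $z$, and $\hat H_n$ for the empirical distribution of the sample. The residuals are $r_i(\theta)=y_i-\theta'x_i$. A prime means transposition, a dot differentiation, and $|\cdot|$ the Euclidean norm.

The least median of squares estimate of Rousseeuw (1984) and the S-estimates of Rousseeuw and Yohai (1984) reach breakdown point 0.5 at the price of low efficiency under normal errors. Yohai (1985, 1987) showed that MM-estimates avoid this price. In the 1985 report the result consists of Theorems 2.1, 3.1, 4.1, 4.2 and 5.1, and rests on nine lemmas. The estimate is confined to a compact set three times: for the breakdown point, for continuity and for consistency. In the last two cases a finite covering then locates it within that set. Finally, the estimated scale is replaced by its limit by means of a tightness criterion in $C[0,1]$ (Billingsley (1968), Theorem 12.3).

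Later proofs were designed for more general models. Fasano, Maronna, Sued and Yohai (2012) deduce consistency from weak continuity, and we follow them in this. They obtain normality by treating the equations of the three stages jointly. This allows asymmetric errors, but requires a smooth $\rho_0$ and an S-estimate as the initial estimate. Kudraszow and Maronna (2011) treat multivariate responses and need no rate for the initial estimate, but assume sixth moments of the carriers. Smucler (2016) lets $p$ grow, using a uniform law derived from a maximal inequality and, for normality, three derivatives of $\rho_1$. Lopuhaä (2023) treats structured covariances, and proves continuity by first restricting the minimization to a compact set. One can also remove the estimated scale with the theory of Donsker classes (van der Vaart (1998), Chapter 19), which rests on chaining.

The purpose of this note is to prove the five theorems, for a general initial estimate and with no further smoothness or moments, from three observations.

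(a) On any majority of the sample, the smallest final residual is at most a fixed multiple of the largest initial residual. This gives the breakdown bound without any limiting argument.

(b) In homogeneous coordinates, a coefficient tending to infinity is the same as a scale tending to zero. The loss is lower semicontinuous at scale zero. Hence a single limit both excludes divergence and identifies the limit of the estimates.

(c) The derivative of the centered score with respect to the scale is again a normalized sum of centered independent vectors. Its integral over a short interval is therefore small, and this removes the estimated scale.

These devices have precedents. Observation (a) condenses the comparison between M-scales and the median residual in Rousseeuw and Yohai (1984), and the count that follows it is of the type used by Rousseeuw (1984) and in many later breakdown proofs. Semicontinuity and compactification in consistency proofs go back to Wald (1949) and Huber (1967), and normalizing a divergent sequence of coefficients is a familiar step in breakdown arguments (see Maronna, Martin and Yohai (2006), Chapter 5). The inequality behind (c) is the one-dimensional Sobolev inequality. Our contribution is the resulting proof, in which the main saving comes from (b) and (c). Apart from elementary integration theory, it uses only the strong law of large numbers, the central limit theorem, Slutsky's lemma and the portmanteau theorem, all in finite dimension.

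Section 2 recalls the MM-estimates and states the breakdown bound. Sections 3, 4 and 5 deal with qualitative robustness, consistency and asymptotic normality. The proofs are collected in the Appendix, Section 6.

## 2. MM-estimates

We consider functions $\rho$ with the following property.

**(A)** $\rho$ is even, continuous and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\sup\rho=1$. If $0\le v<w$ and $\rho(v)<1$, then $\rho(v)<\rho(w)$.

Taking the supremum equal to 1 is only a normalization. As in Yohai (1985), $\rho(t/0)$ means 1 if $t\ne0$ and 0 if $t=0$. Given $\rho_0$ and $\rho_1$ satisfying (A), and a distribution $H$ on $\mathbb R^{p+1}$, put

$$L_j(H,\theta,s)=E_H\,\rho_j\big((y-\theta'x)/s\big),\qquad s\ge0,\quad j=0,1. \tag{2.1}$$

We describe the three stages for a general $H$. The estimates $T_{0,n}$, $s_n$ and $T_{1,n}$ correspond to $H=\hat H_n$.

**Stage 1.** Choose an initial value $T_0$, and let $r=y-T_0'x$.

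**Stage 2.** If $P_H(r=0)\ge1/2$, put $s=0$. Otherwise let $s$ be the positive root of

$$L_0(H,T_0,s)=1/2. \tag{2.2}$$

A root exists because the left side decreases continuously from $P_H(r\ne0)>1/2$ to 0. It is unique: two roots $s<\tilde s$ would give $\rho_0(r/s)=\rho_0(r/\tilde s)$ a.s., so by (A) both would equal 1 a.s. on $\{r\neq0\}$, contradicting (2.2).

**Stage 3.** Suppose that

$$\rho_1\le\rho_0. \tag{2.3}$$

The MM-estimate is any $T_1$ such that

$$L_1(H,T_1,s)\le L_1(H,T_0,s) \tag{2.4}$$

and which, when $s>0$, solves

$$E_H\,\psi_1\big((y-\theta'x)/s\big)x=0,\qquad \psi_1=\dot\rho_1. \tag{2.5}$$

Equation (2.5) and the differentiability of $\rho_1$ are needed only in Section 5.

Let $Z_n$ be a fixed sample. Following Donoho and Huber (1983), the breakdown point $\varepsilon^*(T,Z_n)$ is the least fraction $m/(n+m)$ for which $T(Z_n\cup W_m)$ is unbounded as $W_m$ ranges over all samples of size $m$. Put

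$$c_n=\max_{\theta\ne0}\#\{i\le n:\theta'x_i=0\}/n. \tag{2.6}$$

**Theorem 2.1.** *Let $\rho_0$ and $\rho_1$ satisfy (A) and (2.3), and let $c_n<1/2$. If $T_1$ satisfies (2.4) at every sample, then*

$$\varepsilon^*(T_1,Z_n)\ge\min\Big\{\varepsilon^*(T_0,Z_n),\ \frac{1-2c_n}{2-2c_n}\Big\}. \tag{2.7}$$

**Remark 2.1.** For carriers in general position (any $p$ of them linearly independent), $c_n=(p-1)/n$, and the last fraction tends to $1/2$.

## 3. Qualitative robustness

We use the following assumptions, keeping Yohai's labels.

**(C)** $F_0$ has an even density $f_0$ which is nonincreasing on $[0,\infty)$ and strictly decreasing on some interval $[0,\eta)$, $\eta>0$.

**(D)** $P_{G_0}(\theta'x=0)<1/2$ for each $\theta\ne0$.

The limiting scale $\sigma_0$ is defined by

$$E_{F_0}\,\rho_0(u/\sigma_0)=1/2. \tag{3.1}$$

This equation has a unique positive root if $P(u=0)<1/2$, and in particular under (C). Otherwise it has no root or an interval of roots.

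**Theorem 3.1.** *Let $H_k\to H_0$ weakly and $T_{0,k}\to\theta_0$, and let $s_k$ be the scale given by Stage 2 for $H_k$ and $T_{0,k}$.*

*(i) If $\rho_0$ satisfies (A) and $P(u=0)<1/2$, then $s_k\to\sigma_0$.*

*(ii) If $\rho_0$ and $\rho_1$ satisfy (A) and (2.3), and (C) and (D) hold, then every sequence $T_{1,k}$ satisfying (2.4) for $H_k$, $T_{0,k}$ and $s_k$ converges to $\theta_0$.*

**Remark 3.1.** The Prohorov distance metrizes weak convergence. Thus, under the assumptions of (ii), if the functional $T_0$ is continuous at $H_0$ and $T_0(H_0)=\theta_0$, the same holds for $T_1$. This is Theorem 3.1 of Yohai (1985). For its interpretation as asymptotic qualitative robustness, see Papantoni-Kazakos and Gray (1979).

## 4. Consistency

Theorem 3.1 concerns arbitrary sequences, so it can be applied to each realization of the data. This gives Theorems 4.1 and 4.2 of Yohai (1985), without requiring the initial estimate to come from a continuous functional.

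**Theorem 4.1.** *Let $z_1,z_2,\dots$ be i.i.d. with distribution $H_0$, and let $T_{0,n}\to\theta_0$ a.s. Under the assumptions of Theorem 3.1(i), $s_n\to\sigma_0$ a.s. Under those of Theorem 3.1(ii), every sequence $T_{1,n}$ satisfying (2.4) converges a.s. to $\theta_0$.*

## 5. Asymptotic normality

Two more assumptions are needed.

**(B)** $\rho_1$ is even, twice continuously differentiable and constant outside a bounded interval.

**(E)** $E|x|^2<\infty$, and $V=E(xx')$ is nonsingular.

Put

$$A_0=E\psi_1^2(u/\sigma_0),\qquad B_0=E\dot\psi_1(u/\sigma_0),\qquad \mu(s)=E\big[\psi_1(u/s)x\big]. \tag{5.1}$$

In the next theorem $\sigma_0$ may be any positive number and $s_n$ any estimate of it.

**Theorem 5.1.** *Let $z_1,z_2,\dots$ be i.i.d. with distribution $H_0$. Assume (B), (E) and $B_0\ne0$. Let $s_n\to\sigma_0$ and $T_n\to\theta_0$ a.s., where $T_n$ solves (2.5) for $H=\hat H_n$ and $s=s_n$. Suppose that $F_0$ is symmetric, so that $\mu\equiv0$, or more generally that*

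$$n^{1/2}\mu(s_n)\to0\quad\text{in probability}. \tag{5.2}$$

*Then*

$$n^{1/2}(T_n-\theta_0)\xrightarrow{d}N\big(0,\ \sigma_0^2A_0B_0^{-2}\,V^{-1}\big). \tag{5.3}$$

**Corollary 5.1.** *Let $\rho_0$ and $\rho_1$ satisfy (A) and (2.3), assume (B)–(E), and let $T_{0,n}\to\theta_0$ a.s. Then $B_0>0$, and the MM-estimate $T_{1,n}$ satisfies (5.3).*

**Remark 5.1.** Theorem 5.1 of Yohai (1985) does not list a centering condition or $B_0\ne0$. Its proof uses both $B_0\ne0$ and $\mu=0$ near $\sigma_0$, and the latter implies (5.2). Centering cannot be omitted. If $\mu$ does not vanish on any neighborhood of $\sigma_0$, choose nonrandom $s_n\to\sigma_0$ so slowly that $n^{1/2}|\mu(s_n)|\to\infty$. Then (6.4)–(6.6) below show that no strongly consistent sequence of roots satisfies (5.3). We have also corrected evident misprints in our copy of the report, among them the direction of the inequality for $c_n$, the parity of $\rho_1$ and the square on $B_0$.

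**Remark 5.2.** Let $\rho_j(v)=\rho(v/k_j)$ with $k_1\ge k_0>0$, where $\rho$ satisfies (A) and (B), and $\psi=\dot\rho$ has $\dot\psi(0)>0$. The bisquare function is an example. If $Eu^2<\infty$, then since $\psi(v)/v$ is bounded, dominated convergence gives

$$\frac{\sigma_0^2A_0}{B_0^2}=\frac{E\big[k_1^2\sigma_0^2\,\psi^2(u/(k_1\sigma_0))\big]}{\big[E\dot\psi(u/(k_1\sigma_0))\big]^2}\longrightarrow Eu^2\qquad(k_1\to\infty).$$

The limit is the variance factor of least squares. So the efficiency under normal errors can be brought arbitrarily close to 1, while the bound (2.7) does not depend on $k_1$.

## 6. Appendix

Theorem 2.1 rests on the following lemma.

**Lemma 2.1.** *Assume (A), (2.3) and (2.4) for a sample of size $N$. Choose $K>0$ with $\rho_1(K)>N/(N+1)$ and $\rho_0(1/K)<1/(N+1)$. Then for every set $I$ of more than $N/2$ indices,*

$$\min_{i\in I}|r_i(T_1)|\le Ks\le K^2\max_{i\in I}|r_i(T_0)|.$$

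**Proof.** Since $\#I\ge(N+1)/2$, nonnegative numbers with sum at most $N/2$ cannot all exceed $N/(N+1)$ on $I$. This applies to the numbers $\rho_1(r_i(T_1)/s)$, even when $s=0$, because (2.4), (2.3) and Stage 2 give $L_1(H,T_1,s)\le L_0(H,T_0,s)\le1/2$. The first inequality follows. The second is trivial if $s=0$. If $s>0$, it follows in the same way from the numbers $1-\rho_0(r_i(T_0)/s)$, whose sum is $N/2$. ∎

**Proof of Theorem 2.1.** Let $N=n+m$, with $m/N$ smaller than the right side of (2.7), and compute $T_0$ and $T_1$ from $Z_n\cup W_m$. Then $T_0$ and $R=\max_{i\le n}|r_i(T_0)|$ are bounded uniformly in $W_m$. The inequality $m/N<(1-2c_n)/(2-2c_n)$ is equivalent to $N/2<n-nc_n$.

By Lemma 2.1, the set $\{i\le n:|r_i(T_1)|>K^2R\}$ has at most $N/2$ elements. So more than $nc_n$ of the original observations satisfy $|r_i(T_1)|\le K^2R$. By (2.6) their carriers span $\mathbb R^p$, and $p$ of them form the rows of a nonsingular matrix $X$. The coordinates of $X(T_1-T_0)$ are the corresponding differences $r_i(T_0)-r_i(T_1)$. Hence, in terms of the operator norm,

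$$|T_1-T_0|\le p^{1/2}\,\|X^{-1}\|\,(K^2+1)R. \tag{6.1}$$

Only finitely many matrices $X$ can be formed from $Z_n$, and $K$ does not depend on $W_m$. Therefore $T_1$ is bounded uniformly in $W_m$. ∎

In the remaining proofs we replace $y$ by $y-\theta_0'x$ and each coefficient $\theta$ by $\theta-\theta_0$. This preserves residuals and weak convergence, so we may take $\theta_0=0$. For Theorem 3.1 we need two lemmas. The first is a standard form of Fatou's lemma.

**Lemma 3.1.** *Let $H_k\to H$ weakly and $\lambda_k\to\lambda$ in a set $\Lambda\subset\mathbb R^d$. If $h:\mathbb R^{p+1}\times\Lambda\to[0,\infty)$ is lower semicontinuous, then*

$$\liminf_k E_{H_k}h(z,\lambda_k)\ge E_Hh(z,\lambda).$$

*If $h$ is bounded and continuous, then $E_{H_k}h(z,\lambda_k)\to E_Hh(z,\lambda)$.*

**Proof.** By Slutsky's lemma, the law of $(z,\lambda_k)$ under $H_k$ converges weakly to that of $(z,\lambda)$ under $H$. The set $\{h>t\}$ is open, so the portmanteau theorem gives $\liminf_k P_{H_k}(h(z,\lambda_k)>t)\ge P_H(h(z,\lambda)>t)$. Integrate over $t>0$ and use Fatou's lemma. For the last assertion, apply the first also to $\sup h-h$. ∎

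The second is Lemma 3.1 of Yohai (1985), which we prove by the classical rearrangement identity.

**Lemma 3.2.** *If $\rho_1$ satisfies (A) and $F_0$ satisfies (C), then $g(t)=E\rho_1((u-t)/\sigma_0)$ satisfies $g(t)>g(0)$ for all $t\ne0$.*

**Proof.** Since $g$ is even, expanding the product shows that

$$2\,[g(t)-g(0)]=\int\Big[\rho_1\Big(\frac{v-t}{\sigma_0}\Big)-\rho_1\Big(\frac v{\sigma_0}\Big)\Big]\,\big[f_0(v)-f_0(v-t)\big]\,dv.$$

Both brackets are nonnegative where $|v|\le|v-t|$, and both are nonpositive elsewhere. Both are positive for $v$ near 0. ∎

**Proof of Theorem 3.1.** (i) For fixed $s>0$, Lemma 3.1 gives $L_0(H_k,T_{0,k},s)\to E\rho_0(u/s)$. For $0<\epsilon<\sigma_0$, this limit is above $1/2$ at $s=\sigma_0-\epsilon$ and below $1/2$ at $s=\sigma_0+\epsilon$. Since $L_0$ is nonincreasing in $s\geq0$, we have $|s_k-\sigma_0|<\epsilon$ for large $k$.

(ii) Put $\alpha_k=1/(1+|T_{1,k}|)$ and $\beta_k=\alpha_kT_{1,k}$, so that $\alpha_k+|\beta_k|=1$. It suffices to show that every limit point $(\alpha,\beta)$ of this bounded sequence has $\beta=0$. In these coordinates (2.4) reads

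$$E_{H_k}\,\rho_1\Big(\frac{\alpha_ky-\beta_k'x}{\alpha_ks_k}\Big)\le L_1(H_k,T_{0,k},s_k). \tag{6.2}$$

The function $(t,\tau)\mapsto\rho_1(t/\tau)$ is lower semicontinuous on $\mathbb R\times[0,\infty)$, since it is continuous except at the origin, where it takes its least value. We apply Lemma 3.1 to each side of (6.2) along the subsequence. With (i), (2.3) and (3.1), this gives

$$E\,\rho_1\Big(\frac{\alpha u-\beta'x}{\alpha\sigma_0}\Big)\le g(0)\le\frac12. \tag{6.3}$$

If $\alpha=0$, then $|\beta|=1$ and the left side is $P(\beta'x\ne0)$, which exceeds $1/2$ by (D). So $\alpha>0$, and by independence the left side is $Eg(\beta'x/\alpha)$. Lemma 3.2 now forces $\beta'x=0$ a.s., and (D) gives $\beta=0$. ∎

**Proof of Theorem 4.1.** By the strong law, with probability one the empirical distribution function converges to that of $H_0$ at all rational points. Hence $\hat H_n\to H_0$ weakly a.s. Apply Theorem 3.1 to each realization for which this holds and $T_{0,n}\to\theta_0$. ∎

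For Theorem 5.1 we introduce the centered score

$$\xi_n(s)=n^{-1/2}\sum_{i=1}^n\big[\psi_1(u_i/s)x_i-\mu(s)\big],\qquad s>0.$$

Expressions involving $s_n$ are considered on the event $s_n>0$, whose probability tends to one.

**Lemma 5.1.** *Assume (B) and $E|x|^2<\infty$. If $s_n\to\sigma_0>0$ in probability, then $\xi_n(s_n)-\xi_n(\sigma_0)\to0$ in probability.*

**Proof.** By (B), the derivative $\partial_s\psi_1(u/s)=-s^{-1}(u/s)\dot\psi_1(u/s)$ is continuous and bounded for $u\in\mathbb R$ and $s\ge\sigma_0/2$. So $\mu$ can be differentiated under the expectation, and $\dot\xi_n(s)$ is $n^{-1/2}$ times a sum of $n$ centered i.i.d. vectors. Computing its variance gives $E|\dot\xi_n(s)|^2\le C^2$, with $C$ independent of $n$ and of $s\ge\sigma_0/2$.

Let $0<\delta<\sigma_0/2$. When $|s_n-\sigma_0|\le\delta$,

$$|\xi_n(s_n)-\xi_n(\sigma_0)|\le\int_{\sigma_0-\delta}^{\sigma_0+\delta}|\dot\xi_n(s)|\,ds.$$

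The right side does not involve $s_n$, and its expectation is at most $2C\delta$. By Markov's inequality, for $\epsilon>0$,

$$P\big(|\xi_n(s_n)-\xi_n(\sigma_0)|>\epsilon\big)\le P(|s_n-\sigma_0|>\delta)+2C\delta/\epsilon.$$

Let $n\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 5.1.** Put

$$w(z,\theta,s)=\int_0^1\dot\psi_1\Big(\frac{y-t\theta'x}{s}\Big)dt,\qquad D_n=\frac1n\sum_{i=1}^nw(z_i,T_n,s_n)\,x_ix_i'.$$

Since $\psi_1(y/s)-\psi_1((y-\theta'x)/s)=w(z,\theta,s)\,x'\theta/s$, equation (2.5) becomes

$$D_n\,n^{1/2}T_n=s_n\big[\xi_n(s_n)+n^{1/2}\mu(s_n)\big]. \tag{6.4}$$

The function $w$ is continuous for $s>0$, and $|w|\le M=\sup|\dot\psi_1|$. Almost surely, $\hat H_n\to H_0$ weakly, $(T_n,s_n)\to(0,\sigma_0)$, and $V_n=n^{-1}\sum x_ix_i'\to V$. Fix such a realization and $v\in\mathbb R^p$. Lemma 3.1, applied to the two nonnegative functions $(M\pm w)(v'x)^2$, and the independence of $u$ and $x$ give

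$$\liminf_n\ v'(MV_n\pm D_n)v\ge(M\pm B_0)\,v'Vv.$$

Thus $v'D_nv\to B_0\,v'Vv$ for every $v$. Since $D_n$ is symmetric,

$$D_n\to B_0V\quad\text{a.s.} \tag{6.5}$$

Lemma 5.1 and the central limit theorem for $\xi_n(\sigma_0)$ give

$$\xi_n(s_n)\xrightarrow{d}N\big(0,\ A_0V-\mu(\sigma_0)\mu(\sigma_0)'\big). \tag{6.6}$$

Condition (5.2) makes the last term of (6.4) negligible, and it implies $\mu(\sigma_0)=0$ because $\mu$ is continuous. Since $B_0V$ is nonsingular, (5.3) follows from (6.4)–(6.6) and Slutsky's lemma. ∎

**Proof of Corollary 5.1.** By (C), $F_0$ is symmetric, and by Theorem 4.1, $(T_{1,n},s_n)\to(\theta_0,\sigma_0)$ a.s. It remains to show that $B_0>0$. Let $\nu$ be the measure $-df_0$ on $(0,\infty)$, so that $f_0(v)=\nu((|v|,\infty))$ for almost every $v$. By Fubini's theorem,

$$B_0=\int_0^\infty\!\int_{-t}^{t}\dot\psi_1(v/\sigma_0)\,dv\,d\nu(t)=2\sigma_0\int_0^\infty\psi_1(t/\sigma_0)\,d\nu(t).$$

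By (A) and (B), the last integrand is nonnegative, and it is positive on some intervals arbitrarily close to 0. By (C), $\nu$ gives positive mass to every open subinterval of $(0,\eta)$. Hence $B_0>0$. ∎
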